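\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\post}{\mu^{\mathrm d}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{Sharp Rates of Gaussian Mixture Approximation for\\ Infinite-Dimensional Statistical Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite Gaussian mixtures are used as cheap substitutes for posterior measures in inverse problems of partial differential equations. On a function space they are known to approximate the posterior in total variation, but no rate has been available. We determine the optimal algebraic exponent for a class of holomorphic, possibly unbounded potentials and Gaussian priors with eigenvalues $\lambda_k\asymp k^{-2s}$, $s>1/2$. If $s>1$, then $M$ components give the error $M^{-(s-1/2)+o(1)}$, and arbitrary covariance operators cannot improve the exponent. If $s\le1$, the worst-case exponent is zero. For $s<1$ the error can decay as slowly as a power of $\log M$, although signed combinations of Gaussians approximate the same posterior at the rate $M^{-(s-1/2)+o(1)}$. Positivity of the weights thus causes a transition at the point where the square root of the prior covariance stops being of trace class. For $s>1$ we also prove that sequential Monte Carlo with Gaussian mixture mutation, using a least-squares fit and no Metropolis correction, converges in total variation. With $N$ particles it attains every exponent below $1/2-1/(4s)$, which is the minimax exponent for $N$ exact posterior samples. The upper bounds apply to several Darcy flow problems.
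\end{abstract}

\section{Introduction}

In the Bayesian treatment of an inverse problem for a partial differential equation (PDE), the unknown is a function, the prior is usually Gaussian, and every evaluation of the likelihood costs a PDE solve \cite{DS}. It is therefore valuable to replace the posterior by a measure that can be sampled without solving PDEs. Finite Gaussian mixtures are natural candidates, since they are well defined on function spaces and can have several modes.

Feng and Li \cite{FL} used such mixtures as proposals in an independence sampler. Lu, Jia and Meng \cite{LJM} brought them into sequential Monte Carlo (SMC). Their fastest method, SMC-GM, fits a mixture to the particles at each temperature and draws new particles from it, with no accept--reject step. It has since been combined with learned priors \cite{ZJZ}. To support the method, they proved that finite mixtures approximate the posterior arbitrarily well in total variation. They left open the size of this approximation error. Moreover, their convergence theorem requires invariant mutation kernels, and so it does not apply to SMC-GM.

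The existing quantitative results concern other settings. In finite dimensions, rates are known for smooth densities \cite{KRV} and for targets that are themselves mixtures \cite{LB,MWY}. On a Hilbert space, L\'opez-Montero, \'Alvarez-L\'opez and Matabuena \cite{LAM} proved Wasserstein density and the rate $M^{-1/2}$ in maximum mean discrepancy. Empirical measures attain that rate too, so it gives no control of total variation. Dimension-independent algebraic rates are known for sparse Hermite expansions \cite{BCDM,DNSZ}, which need not be nonnegative, and for triangular transports with compactly supported priors \cite{ZM}.

Three difficulties stand in the way. First, smoothing a posterior with a positive Gaussian kernel has only second-order accuracy, which is too little in infinite dimensions. Higher-order corrections produce negative weights. Second, a single Gaussian component has infinitely many parameters and may be nearly singular to the prior, which obstructs lower bounds. Third, SMC-GM never corrects its fitting errors, so each mixture is fitted to samples from a wrong distribution. Our contributions are the following.
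\begin{enumerate}
\item We show that a holomorphic likelihood is, up to an exponentially small error, the Gaussian smoothing of a \emph{nonnegative} function. For prior eigenvalues $\lambda_k\asymp k^{-2s}$ with $s>1$, this gives the total variation rate $M^{-(s-1/2)+o(1)}$ with $M$ components.
\item We prove lower bounds for mixtures with arbitrary means and covariances. They show that the exponent $s-1/2$ is optimal for $s>1$, and that the worst-case exponent jumps to zero at $s=1$. The jump disappears if negative weights are allowed.
\item We prove that SMC-GM with a least-squares fit converges in total variation when $s>1$. Its exponent is arbitrarily close to the minimax exponent for exact independent posterior samples.
\end{enumerate}

Subsection~\ref{sec:setting} gives the setting. Subsection~\ref{sec:approx} states the approximation theorem, and Subsection~\ref{sec:smc} treats SMC-GM. Section~\ref{sec:darcy} applies the theory to Darcy flow, and Section~\ref{sec:disc} describes what remains open. The proofs are in Appendix~\ref{app}.

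\section{Rates of Gaussian mixture approximation}

\subsection{Problem overview}\label{sec:setting}

Let $\HH$ be a separable Hilbert space and let $\mu_0=\mathcal N(0,\mathcal C)$ be the prior. Let $(\phi_k)$ be an orthonormal basis with $\mathcal C\phi_k=\lambda_k\phi_k$. The coordinates $x_k=\lambda_k^{-1/2}\langle u,\phi_k\rangle$ are independent standard normal variables under $\mu_0$. For data $\boldsymbol d=\mathcal F(u)+\epsilon\in\R^{N_d}$ with $\epsilon\sim N(0,\sigma^2I)$, the potential and the posterior are
\[
\Phi(u)=\frac{|\mathcal F(u)-\boldsymbol d|^2}{2\sigma^2},\qquad
\frac{d\post}{d\mu_0}=\frac{e^{-\Phi}}{Z},\qquad Z=\int e^{-\Phi}d\mu_0 .
\]
The forward map is defined on a separable Banach space $(X,\|\cdot\|)$ that is continuously embedded in $\HH$ and contains every $\phi_k$. Its complexification has the norm $\|a+ib\|=\sup_\vartheta\|a\cos\vartheta-b\sin\vartheta\|$. Throughout, $\xi_1,\xi_2,\dots$ are independent standard normal variables.

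\begin{assumptions}\label{A}
(a) We have $\lambda_k\asymp k^{-2s}$ for some $s>1/2$. For all $m$ and all real $a_1,\dots,a_m$,
\begin{equation}\label{type}
\E\Big\|\sum_{k\le m}a_k\xi_k\phi_k\Big\|^2\le C\log(m+1)\sum_{k\le m}a_k^2 .
\end{equation}
(b) There are $K\ge1$ and $\delta\in(0,1]$ such that $\Phi:X\to[0,\infty)$ extends holomorphically to the tube $\{\zeta:\|\operatorname{Im}\zeta\|<\delta\}$, and
\begin{equation}\label{self}
|\Phi(u+z)|\le K(1+\Phi(u))\qquad\text{for all $u\in X$ and complex $z$ with $\|z\|<\delta$.}
\end{equation}
\end{assumptions}

We always assume (a), and we call $\Phi$ \emph{admissible} if it satisfies (b).

\begin{remark}
Condition \eqref{type} is automatic for $X=\HH$. It also holds in the supremum norm for trigonometric bases, and together with the decay of $\lambda_k$ it gives $\mu_0(X)=1$. Condition (b) holds if $\mathcal F$ is holomorphic on the tube with $|\mathcal F(u+z)|\le C(1+|\mathcal F(u)|)$. It allows unbounded and nonconvex potentials.
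\end{remark}

As in \cite{LJM}, we set $\TV(\mu,\nu)=\sup_{|\varphi|\le1}|\mu(\varphi)-\nu(\varphi)|$. The best error with $M$ components is
\[
E_M(\Phi)=\inf\Big\{\TV\Big(\post,\sum_{i=1}^Mw_i\,\mathcal N(m_i,\mathcal C_i)\Big):\ w_i\ge0,\ \sum_{i=1}^M w_i=1\Big\},
\]
where the components range over all Gaussian measures on $\HH$.

Our upper bounds use only the following components. Choose an integer $D$ and numbers $\tau_1,\dots,\tau_D>0$, and put $\rho_k=(1+\tau_k^2)^{-1/2}$. For $y\in\R^D$ let
\begin{equation}\label{comp}
\pi_y(x)=\prod_{k\le D}(1-\rho_k^2)^{-1/2}\exp\Big(\frac{2\rho_kx_ky_k-\rho_k^2(x_k^2+y_k^2)}{2(1-\rho_k^2)}\Big).
\end{equation}
Under the Gaussian measure $\pi_y\mu_0$ the coordinates are independent, with $x_k\sim N(\rho_ky_k,1-\rho_k^2)$ for $k\le D$ and $x_k\sim N(0,1)$ for $k>D$. These components are equivalent to the prior and share its eigenfunctions, as the samplers of \cite{FL,LJM} require.

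\subsection{Approximation theory of Gaussian mixtures}\label{sec:approx}

\begin{theorem}\label{main}
The following statements hold for all sufficiently large $M$.

\smallskip\noindent
(a) Let $s>1$. For every admissible $\Phi$ and every $\alpha<s-1/2$,
\[
E_M(\Phi)\le CM^{-\alpha}.
\]
There is an admissible $\Phi$ with $E_M(\Phi)=M^{-(s-1/2)+o(1)}$.

\smallskip\noindent
(b) Let $s=1$. Every admissible $\Phi$ satisfies $E_M(\Phi)\le C\exp(-c(\log M)^{1/4})$. For every $\alpha>0$ there is an admissible $\Phi$ with $E_M(\Phi)\ge M^{-\alpha}$.

\smallskip\noindent
(c) Let $1/2<s<1$. Every admissible $\Phi$ satisfies $E_M(\Phi)\le C(\log M)^{-\alpha}$ for every $\alpha<s-1/2$. There is an admissible $\Phi$ with
\[
E_M(\Phi)\ge c(\log M)^{-n^2},\qquad n=\lceil 3/(1-s)\rceil .
\]
The upper bounds are attained with the components \eqref{comp}, and their constants depend on $\Phi$ only through $K$, $\delta$ and a lower bound for $Z$. The lower bounds are attained with one scalar observation and a forward map that is bounded and holomorphic on a tube around $\HH$.
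\end{theorem}

Thus the worst-case exponent is
\[
\inf_{\Phi\text{ admissible}}\ \liminf_{M\to\infty}\frac{\log(1/E_M(\Phi))}{\log M}=
\begin{cases}s-\frac12,&\operatorname{tr}\mathcal C^{1/2}<\infty,\\[2pt] 0,&\operatorname{tr}\mathcal C^{1/2}=\infty.\end{cases}
\]

\begin{remark}
An independence sampler with proposal $\tilde\mu$ has the stationary rejection probability $\frac12\TV(\post\otimes\tilde\mu,\tilde\mu\otimes\post)$. This lies between $\frac12\TV(\post,\tilde\mu)$ and $\TV(\post,\tilde\mu)$. Theorem~\ref{main} therefore also describes the smallest rejection rate that a Gaussian mixture independence sampler can have.
\end{remark}

The next result shows that the jump is caused by positivity. It applies in particular to the potentials that attain the lower bounds above.

\begin{proposition}\label{signed}
Let $X=\HH$, let $s>1/2$, and let $\Phi$ be admissible. For every $\alpha<s-1/2$, some real linear combination of $M$ translates of $\mu_0$ lies within $CM^{-\alpha}$ of $\post$ in total variation.
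\end{proposition}

The upper bounds in Theorem~\ref{main} rest on the following lemma. Correcting a mixing density by approximate deconvolution is a known device in finite dimensions \cite{KRV}. Here the accuracy is exponential and the constants do not depend on the dimension.

\begin{lemma}\label{deconv}
Let $\Phi$ be admissible. There are $c_0,C>0$, depending only on $K$ and $\delta$, with the following property. Let $\ell\ge1$, and let $V$ be a centered Gaussian vector in a finite-dimensional subspace of $X$ with $0<\E\|V\|^2\le c_0/\ell$. Then there is a measurable $g:X\to[0,2]$ such that
\[
\sup_{u\in X}\big|e^{-\Phi(u)}-\E g(u+V)\big|\le Ce^{-\ell}.
\]
\end{lemma}

\begin{remark}
The lemma indicates where the threshold comes from. For $r<s-1/2$ it permits $\tau_k\asymp\ell^{-1/2}k^r$ in \eqref{comp}. About $\ell^{1/(2r)}$ coordinates are then localized, which costs a factor $\exp(C\ell^{1/(2r)})$ in the number of components. This factor is smaller than every power of $e^{\ell}$ exactly when $r>1/2$.
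\end{remark}

\subsection{Approximation theory of SMC-GM}\label{sec:smc}

Let $s>1$, and fix temperature increments $h_1,\dots,h_J>0$ with sum one. Choose $1/2<\omega<r<s-1/2$. For $N\ge3$ particles, use \eqref{comp} with
\[
D=N,\qquad \tau_k=k^r(\log N)^{-\omega}.
\]
Draw independent standard normal vectors $y_1,\dots,y_N\in\R^D$, and define
\[
\mathcal Q=\Big\{\sum_{n=1}^Nw_n\pi_{y_n}:\ \sum_{n=1}^Nw_n=1,\ \ 0\le w_n\le\frac{\log N}{N}\Big\}.
\]
We run the SMC-GM method of \cite{LJM}, and we fit the mixture by the least-squares criterion for density ratios \cite{KHS}.

\begin{algo}[SMC-GM with a least-squares fit]\label{alg}
Draw $v_0^{(1)},\dots,v_0^{(N)}$ from $\mu_0$, independently of each other and of the $y_n$. For $j=1,\dots,J$:
\begin{enumerate}
\item (Re-weighting) Give $v_{j-1}^{(n)}$ a weight proportional to $\exp(-h_j\Phi(v_{j-1}^{(n)}))$.
\item (Resampling) Draw $\hat v_j^{(1)},\dots,\hat v_j^{(N)}$ independently from the weighted particles.
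\item (Mutation) Choose
\[
q_j\in\operatorname*{argmin}_{q\in\mathcal Q}\Big\{\int q^2d\mu_0-\frac2N\sum_{n=1}^Nq(\hat v_j^{(n)})\Big\},
\]
and draw $v_j^{(1)},\dots,v_j^{(N)}$ independently from $\tilde\mu_j=q_j\mu_0$.
\end{enumerate}
Return the mixture $\tilde\mu_J$ and the empirical measure $\mu_J^N$ of the points $v_J^{(n)}$.
\end{algo}

The algorithm uses $JN$ likelihood evaluations and does not need $K$, $\delta$ or $Z$. Each fit is a convex quadratic program. Its matrix is explicit, since $\int\pi_y\pi_{y'}d\mu_0$ is the kernel \eqref{comp} at $(y,y')$ with $\rho_k^2$ in place of $\rho_k$.

\begin{theorem}\label{smc}
Let $s>1$.

\smallskip\noindent
(a) For every admissible $\Phi$ and every $\alpha<r/(2r+1)$, Algorithm~\ref{alg} satisfies
\[
\big(\E\,\TV(\tilde\mu_J,\post)^2\big)^{1/2}\le CN^{-\alpha},\qquad
\sup_{|\varphi|\le1}\big(\E|\mu_J^N(\varphi)-\post(\varphi)|^2\big)^{1/2}\le CN^{-\alpha}.
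\]
The constant may depend on $J$. It depends on $\Phi$ only through $K$, $\delta$ and a lower bound for $Z$. Taking $r$ close to $s-1/2$ gives any exponent below $\frac12-\frac1{4s}$.

\smallskip\noindent
(b) For suitable fixed $K$, $\delta$ and $Z$, every estimator $\hat\mu$ based on $N$ independent samples from $\post$ satisfies
\[
\sup_\Phi\E\,\TV(\hat\mu,\post)\ge N^{-(\frac12-\frac1{4s})-o(1)},
\]
where the supremum is over the admissible potentials with these constants.
\end{theorem}

\begin{remark}
The restriction $s>1$ cannot be removed by a better fit. Suppose that the final mixture has at most polynomially many components in $N$. By Theorem~\ref{main}, its worst-case total variation exponent is zero for $s\le1$, and for $s<1$ its error can be at least a negative power of $\log N$.
\end{remark}

\section{Examples}\label{sec:darcy}

Let $\Omega=(0,1)^d$, $\HH=L^2(\Omega)$ and $X=C(\overline\Omega)$. Take $\mathcal C=(I-\Delta)^{-\beta}$ with $\beta>d/2$ and Neumann or Dirichlet boundary conditions. For a source $\mathsf f\in L^2(\Omega)$, consider the Darcy flow equation
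\[
-\nabla\cdot(a(u)\nabla w)=\mathsf f\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega .
\]

\begin{proposition}\label{darcy}
Assumptions~\ref{A} hold with $s=\beta/d$, for all data and all $\sigma>0$, in each of the following cases. Here $a_0,a_1>0$.

\smallskip\noindent
(a) $a(u)=e^u$, $\mathsf f\ge0$, and $\mathcal F_i(u)=\int_\Omega o_iw$, where $|o_i|\le C\mathsf f$ and $\mathsf f\le\sum_ic_io_i$ for some real $c_i$. This includes $\mathsf f=1$ with averages of $w$ over the cells of any finite partition of $\Omega$.

\smallskip\noindent
(b) $a(u)=a_0+e^u$, and the observations are bounded linear functionals of $w\in H_0^1(\Omega)$.

\smallskip\noindent
(c) $d=2$, $a(u)=a_0+a_1/(1+e^{-u})$, and the observations are point values of $w$.
\end{proposition}

For example, take $d=2$ and $\mathcal C=(I-\Delta)^{-3}$. Then $M$ Gaussians approximate each of these posteriors with error at most $M^{-1+o(1)}$, and SMC-GM attains every exponent below $1/3$. The prior $(I-\Delta)^{-2}$ used in the two-dimensional experiments of \cite{LJM} has $s=1$, so it lies exactly at the threshold.

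\section{Discussion}\label{sec:disc}

For holomorphic likelihoods, Gaussian mixtures have a positive worst-case exponent exactly when $\mathcal C^{1/2}$ is of trace class. In that range, one shared covariance with the eigenfunctions of the prior already gives the optimal exponent. No Metropolis correction is then needed for SMC-GM to converge.

The results have several limits. The bounds in Theorem~\ref{main}(b) and (c) determine the exponent but not the exact decay. The lower bounds use constructed forward maps, so a particular PDE may behave better when $s\le1$. Proposition~\ref{darcy} does not cover the combination of $a=e^u$ with point observations used in \cite{LJM}, and our fit differs from the one implemented there. The constants deteriorate as $\sigma\to0$. Finally, Theorem~\ref{smc}(b) concerns estimators that see only samples. A method that fits the likelihood values themselves might converge faster.

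\appendix
\section{Details of the main text}\label{app}

We write $\gamma$ for the standard Gaussian measure on $\R^D$. The norms $\|\cdot\|_p$ and the inner products of functions are taken with respect to $\mu_0$, or with respect to $\gamma$ for functions of $D$ coordinates.

\subsection{Preliminary estimates (Gaussian series and the Mehler kernel)}

Let $0\le r<s-1/2$. Applying \eqref{type} to dyadic blocks of indices and summing gives, uniformly in $D$,
\begin{equation}\label{series}
\E\Big\|\sum_{k\le D}k^r\sqrt{\lambda_k}\,\xi_k\phi_k\Big\|^2\le C,\qquad
\E\Big\|\sum_{k>D}\sqrt{\lambda_k}\,\xi_k\phi_k\Big\|^2\le CD^{-2r}.
\end{equation}
Every centered Gaussian vector $V$ in $X$ satisfies \cite[Section 3.1]{LT}
\begin{equation}\label{tail}
\PP(\|V\|>t)\le4\exp\big(-t^2/(8\E\|V\|^2)\big).
\end{equation}

Let $H_\nu$, $\nu\in\mathbb N_0^D$, be the orthonormal Hermite polynomials. Mehler's formula states that $\pi_y(x)=\sum_\nu\rho^\nu H_\nu(x)H_\nu(y)$. For $p>0$ put
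\[
B_p=\sum_\nu\rho^{p\nu}=\prod_{k\le D}(1-\rho_k^p)^{-1}.
\]
Then $\int\pi_y\,\gamma(dy)=1$ and $\int\|\pi_y\|_2^2\,\gamma(dy)=B_2=\prod_k(1+\tau_k^{-2})$.

Let $\Lambda$ be a set of $m$ indices $\nu$ with the largest values of $\rho^\nu$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding $H_\nu$. For $\nu\notin\Lambda$ we have $\rho^\nu\le(B_p/m)^{1/p}$. Hence, for $p\le2$,
\begin{equation}\label{Rm}
R_m:=\int\|(I-\Pi)\pi_y\|_2^2\,\gamma(dy)=\sum_{\nu\notin\Lambda}\rho^{2\nu}\le m\,(B_p/m)^{2/p}.
\end{equation}

Since $1-\rho_k^p\ge\min(1,p/2)(1-\rho_k^2)$ and $\rho_k\le1/\tau_k$, we have $\log B_p\le\sum_k\chi(\tau_k)$, where
\[
\chi(\tau)=\log\big(1+C_p(\tau^{-p}+\tau^{-p-2})\big).
\]
The function $\chi$ is decreasing. Therefore, whenever $pr>1$ and $t>0$,
\begin{equation}\label{Bp}
\sum_{k\ge1}\chi(tk^r)\le\int_0^\infty\chi(tx^r)\,dx=C_{p,r}\,t^{-1/r}.
\end{equation}

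\subsection{Proof of Lemma \ref{deconv} (positive deconvolution)}

Put $\eta=\delta/(12K)$ and $v^2=\E\|V\|^2$. By \eqref{self} and Cauchy's estimate, the term of degree $m$ in the Taylor series of $\Phi(u+z)$ is at most $K(1+\Phi(u))(\|z\|/\delta)^m$ in modulus. Thus, for $u\in X$ and $\|z\|\le3\eta$,
\begin{gather}
\|\Phi'(u)\|\le K\delta^{-1}(1+\Phi(u)),\qquad |\Phi(u+z)-\Phi(u)|\le\tfrac12(1+\Phi(u)),\label{c1}\\
|\Phi(u+z)-\Phi(u)-\Phi'(u)z|\le2K\delta^{-2}(1+\Phi(u))\|z\|^2.\label{c2}
\end{gather}
In particular, $e^{-\Phi}$ is $K/\delta$-Lipschitz on $X$, and
\begin{equation}\label{c3}
|e^{-\Phi(u+z)}|\le2e^{-\Phi(u)/2}\qquad(u\in X,\ \|z\|\le3\eta).
\end{equation}
We take $c_0\le\eta^2/32$, so that \eqref{tail} gives $\PP(\|V\|>\eta/2)\le4e^{-\ell}$. We truncate the classical complex inversion formula for the heat equation and define
\[
g_0(u)=\E\big[e^{-\Phi(u+iV)};\ \|V\|\le\eta\big].
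\]
This function is real, by the symmetry of $V$ and the reflection principle. By \eqref{c3}, $|g_0|\le2$.

\emph{Step 1: smoothing $g_0$ recovers the likelihood.}
Let $V'$ be an independent copy of $V$, and let $W=V'+iV$. Multiplication by $e^{i\vartheta}$ preserves both the law and the norm of $W$. The mean value property therefore gives
\[
\E\big[e^{-\Phi(u+W)};\ \|W\|\le\eta\big]=e^{-\Phi(u)}\,\PP(\|W\|\le\eta).
\]
We also have $\E g_0(u+V')=\E[e^{-\Phi(u+W)};\|V\|\le\eta]$, and $\|V\|\le\|W\|\le\|V\|+\|V'\|$. It follows from \eqref{c3} that
\begin{equation}\label{repro}
|\E g_0(u+V')-e^{-\Phi(u)}|\le3\,\PP(\|W\|>\eta)\le6\,\PP(\|V\|>\eta/2).
\end{equation}
This inequality does not use the bound on $v$.

\emph{Step 2: $g_0\ge-Ce^{-\ell}$.}
If $\Phi(u)\ge2\ell$, this follows from \eqref{c3}. Suppose that $\Phi(u)<2\ell$. We shift the contour to a saddle point, where the integrand no longer oscillates.

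Write $V=S\xi$, where $\xi$ is a standard normal vector in a Euclidean space and $S$ is linear. Jensen's inequality gives $\|S\|\le v$. For real $b$ with $|b|\le\eta/(2v)$, \eqref{c1} gives $1+\Phi(u+Sb)\le5\ell$. If $c_0$ is small, it follows that
\[
|S^*\Phi'(u+Sb)|\le5K\ell v/\delta\le\eta/(2v).
\]
By Brouwer's theorem, some $b$ in this ball satisfies $b=S^*\Phi'(u+Sb)$.

Rotate the coordinates so that $b=|b|e_1$, and write $V=\xi_1Se_1+V^\perp$. Then $V^\perp$ is independent of $\xi_1$, and $\E\|V^\perp\|^2\le v^2$. Let
\[
\mathcal A=\{|\xi_1|\le\eta/v,\ \|V^\perp\|\le\eta\}.
\]
We have $\PP(\mathcal A^c)\le6e^{-\eta^2/(8v^2)}$, and $\|V\|\le2\eta$ on $\mathcal A$. Hence $g_0(u)=\E[e^{-\Phi(u+iV)};\mathcal A]+O(e^{-\ell})$.

Fix $V^\perp$ and move the $\xi_1$-integral from $[-\eta/v,\eta/v]$ to the same interval translated by $-i|b|$. On the rectangle between them, the argument of $\Phi$ stays within $3\eta$ of $u$. The vertical sides therefore contribute at most $C(\eta/v)e^{-3\eta^2/(8v^2)}=O(e^{-\ell})$. On the new interval the Gaussian density gains the factor $e^{ib\cdot\xi+|b|^2/2}$. By the choice of $b$ and \eqref{c2},
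\[
\Phi(u+Sb+iV)=\Phi(u+Sb)+ib\cdot\xi+R,\qquad |R|\le10K\delta^{-2}c_0\|V\|^2/v^2\quad\text{on }\mathcal A .
\]
The two linear phases cancel, and so
\[
g_0(u)=e^{|b|^2/2-\Phi(u+Sb)}\operatorname{Re}\E[e^{-R};\mathcal A]+O(e^{-\ell}).
\]
Finally,
\[
\operatorname{Re}\E[e^{-R};\mathcal A]\ge\PP(\mathcal A)-\E\big[\exp(10K\delta^{-2}c_0\|V\|^2/v^2)-1\big].
\]
By \eqref{tail}, the right side is positive once $c_0$ is small in terms of $K$ and $\delta$. This proves Step 2, and the lemma follows with $g=\max(g_0,0)$.\qed

\subsection{Proof of Theorem \ref{main} (upper bounds)}

\emph{Step 1: a continuous mixture.}
Let $f=e^{-\Phi}/Z$. Put $Ux=\sum_{k\le D}\sqrt{\lambda_k}x_k\phi_k$ and $V=U(\tau\xi)$, where products and quotients of vectors are taken coordinatewise. Suppose that $\E\|V\|^2\le c_0/\ell$, and take $g$ from Lemma~\ref{deconv}. For fixed $x$, the vector $y=\rho(x+\tau\xi)$ has the density $\pi_x(y)=\pi_y(x)$ with respect to $\gamma$. Thus
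\begin{equation}\label{mix}
\E g(Ux+V)=\int\pi_y(x)\,g(U(y/\rho))\,\gamma(dy).
\end{equation}
By Lemma~\ref{deconv}, the Lipschitz bound for $e^{-\Phi}$ and \eqref{series}, this function is within $C(e^{-\ell}+D^{-r})$ of $e^{-\Phi}$ in $L^2(\mu_0)$, for any fixed $0<r<s-1/2$.

If this error is at most $Z/2$, we normalize $g(U(y/\rho))$ to a probability density $g^*$ with respect to $\gamma$. Otherwise we take $g^*=1$. In both cases,
\begin{equation}\label{gstar}
0\le g^*\le4/Z,\qquad \Big\|f-\int\pi_y\,g^*(y)\gamma(dy)\Big\|_2\le C(e^{-\ell}+D^{-r}).
\end{equation}

\emph{Step 2: reduction to few components.}
We match $m$ Hermite coefficients exactly and keep a Monte Carlo gain on the rest. Related ideas appear in positive kernel quadrature \cite{HOL} and in rounding under linear constraints \cite{Ban}.

By the law of large numbers for samples from $g^*\gamma$, there are $n\ge m$ and points $y_1,\dots,y_n$ with two properties. The average $n^{-1}\sum_i\pi_{y_i}$ is within $(R_m/m)^{1/2}$ of the mixture in \eqref{gstar}. Also, the functions $\psi_i=(I-\Pi)\pi_{y_i}$ satisfy $n^{-1}\sum_i\|\psi_i\|_2^2\le5R_m/Z$. Put $\beta_i=\|\psi_i\|_2^2+R_m>0$, and minimize
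\[
\mathcal J(w)=\Big\|\sum_i(w_i-\tfrac1n)\psi_i\Big\|_2^2+2\sum_i\beta_iw_i\big(\tfrac1m-w_i\big)
\]
over the polytope
\[
0\le w_i\le\tfrac1m,\qquad \sum_iw_i=1,\qquad \sum_i(w_i-\tfrac1n)\Pi\pi_{y_i}=0 .
\]
Equal weights are feasible. Hence a minimizer $w$ satisfies
\[
\Big\|\sum_i(w_i-\tfrac1n)\pi_{y_i}\Big\|_2^2\le\mathcal J(w)\le CR_m/m .
\]

Let $F=\{i:0<w_i<1/m\}$. If $h\in\R^F$ satisfies the $m+1$ homogeneous linear constraints, then $w+th$ is feasible for small $|t|$. The second derivative of $\mathcal J$ along this line is nonnegative, so
\[
\Big\|\sum_{i\in F}h_i\psi_i\Big\|_2^2\ge2\sum_{i\in F}\beta_ih_i^2 .
\]
The Gram matrix of $(\psi_i/\sqrt{\beta_i})_{i\in F}$ therefore has at least $|F|-m-1$ eigenvalues that are at least $2$. Its trace is at most $|F|$, so $|F|\le2m+2$. At most $m$ other weights are nonzero, because they equal $1/m$. The mixture thus has at most $3m+2$ components.

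Take $m=\lfloor(M-2)/3\rfloor$. Total variation is bounded by the $L^2(\mu_0)$ distance of densities. Hence \eqref{Rm} and \eqref{gstar} give, for $p\le2$,
\begin{equation}\label{master}
E_M(\Phi)\le C\big(e^{-\ell}+D^{-r}+(B_p/M)^{1/p}\big)\qquad\text{whenever }\E\|V\|^2\le c_0/\ell .
\end{equation}

\emph{Step 3: choice of parameters.}
For (a), choose $\max(\alpha,1/2)<1/p<r<s-1/2$. Take $D=M$, $\ell=r\log M$ and $\tau_k=c\ell^{-1/2}k^r$. The condition in \eqref{master} follows from \eqref{series}. By \eqref{Bp}, $\log B_p\le C\ell^{1/(2r)}=o(\log M)$, which gives the claim.

For (b), take $r=1/4$, $p=2$, $D=\lceil e^\ell\rceil$ and $\tau_k=c\ell^{-3/2}k^{1/2}$. The condition follows from \eqref{type}, and $\log B_2\le\sum_k\tau_k^{-2}\le C\ell^4$. Choose $\ell$ to be a small multiple of $(\log M)^{1/4}$, so that $B_2\le\sqrt M$.

For (c), choose $0<r<s-1/2$ and $0<b<1$ with $br>\alpha$. Take $p=2$, $D=\lfloor(\log M)^b\rfloor$, $\ell=\log D$ and $\tau_k=c\ell^{-1/2}$. The condition follows from \eqref{series}, and $\log B_2\le D\log(1+C\ell)=o(\log M)$. The error is $O(D^{-r})$.\qed

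\subsection{Proof of Proposition \ref{signed} (signed weights)}

Choose $p>0$ and $r$ with $\alpha<1/p<r<s-1/2$. Take $D=m=M$, $\ell=r\log M$ and
\[
\tau_k=c\min(\ell^{-1/2}k^s,\ k^r).
\]
For small $c$ we have $\E\|V\|\le\eta/4$. Since $X=\HH$, the map $\xi\mapsto\|V\|$ has the Lipschitz constant $\max_k\tau_k\sqrt{\lambda_k}\le Cc\,\ell^{-1/2}$. Gaussian concentration gives $\PP(\|V\|>\eta/2)\le e^{-\ell}$ for small $c$. By \eqref{repro} and \eqref{series}, the function \eqref{mix} with $g_0$ in place of $g$ is within $CM^{-r}$ of $e^{-\Phi}$ in $L^2(\mu_0)$.

Its Hermite coefficients have the form $\rho^\nu g_\nu$ with $\sum_\nu g_\nu^2\le4$. Restricting the expansion to $\Lambda$ costs at most $2(B_p/M)^{1/p}$. Applying \eqref{Bp} to both terms of the minimum gives $\log B_p\le C\ell^{1/(2s)}+C=o(\log M)$.

The set $\Lambda$ is downward closed, because every $\rho_k<1$. The functions $\exp(a\cdot x-|a|^2/2)$, $a\in\R^D$, are densities of translates of $\mu_0$, and $H_\nu$ is a multiple of their derivative $\partial_a^\nu$ at $a=0$. For $\nu\in\Lambda$, this derivative is the $L^2$ limit as $t\to0$ of forward differences that use only the $M$ points $a\in t\Lambda$. The truncated expansion is therefore a limit of combinations of $M$ such densities. Dividing by $Z$ completes the proof.\qed

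\subsection{Proof of Theorem \ref{main} (lower bounds)}\label{app:lower}

We first replace arbitrary Gaussian components by a finite set of bounded functions. Discarding components of large density is familiar from lower bounds on nonnegative rank \cite{CLRS}.

\begin{lemma}\label{net}
Let $M\ge1$, $0<\varepsilon\le1/D$ and $L=\log(2M/\varepsilon)$. There is a set $\mathcal S$ of at most $\exp(CD^2L)$ functions $\psi$ on $\R^D$, with $0\le\psi\le e^L$ and $\|\psi\|_1\le1$, that has the following property. If $f\le2$ is a probability density and $f\gamma$ is within $\varepsilon$ in total variation of an $M$-component Gaussian mixture, then $f$ is within $4\varepsilon$ in $L^1(\gamma)$ of a convex combination of $M$ elements of $\mathcal S$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Let $q$ be the density of $N(m,\Sigma)$ with respect to $\gamma$, with $q=0$ if $\Sigma$ is singular. Let $\sigma_i$ be the eigenvalues of $\Sigma$, and let $m_i$ be the corresponding coordinates of $m$. Then
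\[
\int\min(q,e^L)\,d\gamma\le e^{L/2}\int\sqrt q\,d\gamma
=e^{L/2}\prod_i\Big(\frac{2\sqrt{\sigma_i}}{1+\sigma_i}\Big)^{1/2}e^{-m_i^2/(4(1+\sigma_i))}.
\]
If the product is at most $e^{-2L}$, then $\min(q,e^L)$ is within $e^{-L}$ of zero. Otherwise every factor exceeds $e^{-2L}$, which forces $e^{-CL}\le\sigma_i\le e^{CL}$ and $|m|\le e^{CL}$.

On this convex set of parameters, the map $(m,\Sigma)\mapsto q\in L^1(\gamma)$ is $e^{C'L}$-Lipschitz. Indeed, the Cauchy--Schwarz inequality bounds its derivative by
\[
\big(|\Sigma^{-1/2}\dot m|^2+\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{\mathrm{HS}}^2\big)^{1/2}.
\]
A Euclidean net of the parameters, together with the zero function, gives an $e^{-L}$-net $\mathcal S$ of all the functions $\min(q,e^L)$. It has the stated size.

Now let $\sum_iw_iq_i$ be the density of the absolutely continuous part of the given mixture. It is within $\varepsilon$ of $f$. Replace each $q_i$ by $\min(q_i,e^L)$. The components with $w_i<\varepsilon/M$ lose a total mass of at most $\varepsilon$. The others have $w_ie^L\ge2$, so they lose at most
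\[
\int\sum_i(w_iq_i-2)_+\,d\gamma\le\int\Big(\sum_iw_iq_i-2\Big)_+d\gamma\le\varepsilon .
\]
Passing to the net costs at most $e^{-L}\le\varepsilon$.
\end{proof}

\paragraph{The building block.}
We use multilinear forms with random signs, as in the Kahane--Salem--Zygmund construction \cite{Kah}. Let $I\subset\mathbb N$ have $D\ge6$ elements, and partition it into nonempty groups $I_1,\dots,I_n$. Let $A\ge1$ and $0<\theta\le1/4$. Put
\[
a_k=A\sqrt{n\lambda_k},\qquad z_k=a_kx_k=A\sqrt n\,\langle u,\phi_k\rangle,
\]
and suppose that $\sum_{k\in I}a_k^2\le1$. For signs $T_\kappa=\pm1$ indexed by $\kappa\in I_1\times\dots\times I_n$, define
\[
G_T=\frac{\theta}{2\sqrt D\,(4e)^n}\exp\Big(-\frac12\sum_{k\in I}z_k^2\Big)\sum_\kappa T_\kappa z_{\kappa_1}\cdots z_{\kappa_n}.
\]

Call $T$ \emph{regular} if its norm as a real multilinear form on $\R^{I_1}\times\dots\times\R^{I_n}$ is at most $2^{n+1}\sqrt D$. This norm is at most $2^n$ times the maximum over a product of $1/2$-nets of the unit spheres, which has at most $5^D$ points. By Hoeffding's inequality, a uniformly random $T$ is regular with probability at least $1-2\cdot5^De^{-2D}\ge3/4$.

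For regular $T$ we have
\begin{equation}\label{Gbound}
|G_T(u)|\le\theta\qquad\text{whenever }\|\operatorname{Im}u\|_{\HH}\le1/A .
\end{equation}
To see this, let $b_i$ and $b_i'$ be the Euclidean norms of the real and imaginary parts of $(z_k)_{k\in I_i}$. Then $\sum_i(b_i')^2\le n$, and \eqref{Gbound} follows from
\[
\prod_i(b_i+b_i')e^{-b_i^2/2+(b_i')^2/2}\le\prod_i2e^{(b_i')^2}\le(2e)^n .
\]
The function $G_T$ is odd in the first group of variables. Hence $1+G_T$ is a probability density bounded by $2$. Let $E(M,T)$ be the total variation distance from $(1+G_T)\gamma$ to the set of $M$-component Gaussian mixtures on $\R^I$.

The monomials $x_\kappa=x_{\kappa_1}\cdots x_{\kappa_n}$ are orthonormal Hermite polynomials of degree $n$. Gaussian integration gives $\langle G_T,x_\kappa\rangle=T_\kappa c_\kappa$, where
\begin{equation}\label{coef}
c_\kappa=\frac{\theta}{2\sqrt D\,(4e)^n}\prod_{k\in I}(1+a_k^2)^{-1/2}\prod_{i=1}^n\frac{a_{\kappa_i}}{1+a_{\kappa_i}^2}
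\ \ge\ \frac{\theta}{9\sqrt D\,(4e)^n}\prod_{i=1}^na_{\kappa_i}.
\end{equation}
The next lemma shows how $\sum_k\sqrt{\lambda_k}$ enters.

\begin{lemma}\label{obst}
There is an absolute constant $C_*$ with the following property. Let $L=\log(2MD^n)$, and suppose that
\begin{equation}\label{cond}
S:=\min_i\sum_{k\in I_i}a_k>C_*\big(\theta^{-1}D^{3/2}L^{1/2}\big)^{1/n}\sqrt{L/n}.
\end{equation}
Then $E(M,T)\ge D^{-n}$ for some regular $T$.
\end{lemma}

\begin{proof}
We use the standard level-$n$ consequence of Gaussian hypercontractivity \cite{OD}. For $0<b\le1$, hypercontractivity gives $b^n\sum_\kappa\langle g,x_\kappa\rangle^2\le\|g\|_{1+b}^2$. Take $b=n/L\le1$. Every $g$ with $\|g\|_1\le1$ and $\|g\|_\infty\le e^{2L}$ then satisfies
\begin{equation}\label{level}
\Big(\sum_\kappa\langle g,x_\kappa\rangle^2\Big)^{1/2}\le\Gamma:=e^{2n}(L/n)^{n/2}.
\end{equation}

Take $\mathcal S$ from Lemma~\ref{net} with $\varepsilon=D^{-n}$, and put $h_T=\sum_\kappa T_\kappa x_\kappa$. By \eqref{level}, Hoeffding's inequality and a union bound, a random $T$ satisfies
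\[
\max_{\psi\in\mathcal S}|\langle\psi,h_T\rangle|\le CD\sqrt L\,\Gamma
\]
with probability at least $3/4$. Fix a regular $T$ with this property. The same bound holds for every convex combination of elements of $\mathcal S$.

Suppose that $E(M,T)<\varepsilon$. Then some such combination $\psi$ satisfies $\|\psi-1-G_T\|_1\le4\varepsilon$. The function $g=(\psi-1-G_T)/(4\varepsilon)$ satisfies \eqref{level}, and there are at most $D^n$ indices $\kappa$. Therefore
\[
|\langle\psi-1-G_T,h_T\rangle|\le4\varepsilon D^{n/2}\Gamma\le4\Gamma .
\]
Together with \eqref{coef}, this gives
\[
\frac{\theta S^n}{9\sqrt D\,(4e)^n}\le\sum_\kappa c_\kappa=\langle1+G_T,h_T\rangle\le(CD\sqrt L+4)\Gamma .
\]
This contradicts \eqref{cond} if $C_*$ is large.
\end{proof}

\paragraph{From blocks to a posterior.}
Take blocks with a common $A$, disjoint index sets, regular signs $T_j$ and $\theta_j=j^{-2}$, for $j\ge j_0\ge5$. By \eqref{Gbound}, $G=\sum_jG_{T_j}$ is holomorphic with $|G|\le1/4$ on $\{\|\operatorname{Im}u\|_\HH<1/A\}$. Put
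\begin{equation}\label{glue}
\Phi=1-\log(1+G),\qquad \mathcal F=\sigma\sqrt{2\Phi},\qquad \boldsymbol d=0 .
\end{equation}
Then $\operatorname{Re}\Phi>1/2$ and $|\Phi|\le2$ on this tube. So $\mathcal F$ is bounded and holomorphic, and $\Phi$ is admissible with $K=2$ and $Z=1/e$. The width $\delta$ depends only on $A$ and the embedding $X\subset\HH$.

The posterior is $(1+G)\mu_0$. Its marginal on block $j$ is $(1+G_{T_j})\gamma$, because the other terms have mean zero and depend on other coordinates. Marginalization preserves Gaussian mixtures and does not increase total variation. Hence
\[
E_M(\Phi)\ge E(M,T_j)\qquad\text{for all $M$ and $j$.}
\]
In each case below, $\sum_{k\in I}a_k^2\to0$ as $j\to\infty$, and we take $j_0$ large. We obtain a lower bound at integers $M_j$. For general $M$ we use monotonicity and the least $j$ with $M_j\ge M$.

\paragraph{The case $s<1$.}
Take $A=1$, $n=\lceil3/(1-s)\rceil$ and $I=\{2^j,\dots,2^{j+1}-1\}$, so that $D=2^j$. Let the groups be the residue classes modulo $n$. Then $S^n\ge cD^{n(1-s)}\ge cD^3$.

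For $M_j=\lfloor\exp(D^{1/n})\rfloor$ we have $L\le2D^{1/n}$. The $n$th power of the right side of \eqref{cond} is then at most $Cj^2D^{5/2}$. So Lemma~\ref{obst} gives a regular $T_j$ with $E(M_j,T_j)\ge D^{-n}$. If $M_{j-1}<M\le M_j$, then $\log M\ge(D/2)^{1/n}$. Hence $E_M(\Phi)\ge2^{-n}(\log M)^{-n^2}$.

\paragraph{The case $s=1$.}
Put $b=6/\alpha$. For block $j$ take $n=2^j$ and $I=\{2^n,\dots,4^n-1\}$, again grouped by residues modulo $n$. These sets are disjoint. In each group, $\sum1/k$ is bounded below by a positive constant, so $S\ge cA\sqrt n$.

For $M_j=\lfloor e^{bn^2}\rfloor$ we have $L\le(b+2)n^2$. For large $j$, the right side of \eqref{cond} is at most $16C_*\sqrt{(b+2)n}$. Choose $A$ to be a large multiple of $\sqrt{b+2}$. Lemma~\ref{obst} then gives $E(M_j,T_j)\ge4^{-n^2}$. If $M_{j-1}<M\le M_j$, then $\log M\ge bn^2/4$. Hence $E_M(\Phi)\ge M^{-6/b}=M^{-\alpha}$.

\paragraph{The case $s>1$.}
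Here we use a packing argument. Take $A=1$ and $n=j$. Choose $n$ groups of size $\lfloor2^j/j\rfloor$ inside $\{2^j,\dots,2^{j+1}-1\}$. Let $Q$ be the number of indices $\kappa$, and put $\bar c=\theta(\max_{k\in I}a_k)^n/(2\sqrt D\,(4e)^n)$. Then
\[
Q=2^{(1+o(1))j^2},\qquad \bar c=2^{-(s+o(1))j^2},\qquad c_\kappa\ge C^{-n}\bar c,\qquad \|G_T\|_2\le\bar c\sqrt Q .
\]
A Hamming ball of radius $Q/4$ contains at most a fraction $e^{-Q/8}$ of the sign arrays. Greedy selection therefore gives a set $\mathcal T$ of regular arrays, with $\log|\mathcal T|\ge Q/8-1$, any two of which differ in at least $Q/4$ entries.

Let $g=G_T-G_{T'}$ for distinct $T,T'\in\mathcal T$. Bessel's inequality gives $\|g\|_2\ge C^{-n}\bar c\sqrt Q$. Dropping the exponential factor and applying hypercontractivity to the remaining polynomial gives $\|g\|_4\le2\cdot3^{n/2}\bar c\sqrt Q$. By H\"older's inequality,
\begin{equation}\label{sep}
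\|g\|_1\ge\frac{\|g\|_2^3}{\|g\|_4^2}\ge C_1^{-n}\bar c\sqrt Q=:12\varepsilon_j,\qquad \varepsilon_j=2^{-(s-1/2+o(1))j^2}.
\end{equation}

Let $M_j=\lfloor Q/D^3\rfloor$, and suppose that $E(M_j,T)<\varepsilon_j$ for every $T\in\mathcal T$. Apply Lemma~\ref{net}, where now $L=O(j^2)$, and round the weights down to multiples of $\varepsilon_j/M_j$. Each $1+G_T$ is then within $5\varepsilon_j$ of a member of one fixed set of size $\exp(CM_jD^2L)=\exp(o(Q))$. By \eqref{sep}, distinct $T$ need distinct members. This contradicts the size of $\mathcal T$.

Hence $E(M_j,T_j)\ge\varepsilon_j$ for some $T_j\in\mathcal T$. Since $M_j=2^{(1+o(1))j^2}$, we obtain $E_M(\Phi)\ge M^{-(s-1/2)-o(1)}$. Together with the upper bound, this proves (a).\qed

\subsection{Proof of Theorem \ref{smc}(a) (convergence of SMC-GM)}

We may assume that $N$ is large. Put $L=\log N$, and choose $p\in(1/r,2)$ with $1/(2+p)>\alpha$. By \eqref{Bp}, $\log B_2\le\log B_p\le CL^{\omega/r}=o(L)$. Take $m=\lceil N^{p/(2+p)}\rceil$. Then \eqref{Rm} gives
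\begin{equation}\label{Delta}
\Delta_N:=L^2\Big(\frac mN+\sqrt{\frac{R_m}N}+\frac{B_2}N\Big)\le N^{-2/(2+p)+o(1)}.
\end{equation}
Let $f_j$ be the probability density proportional to $\exp(-(h_1+\dots+h_j)\Phi)$. Put $q_0=f_0=1$ and $e_j=\|q_j-f_j\|_2$. We will prove that
\begin{equation}\label{rec}
\E\min(1,e_j^2)\le C\,\E\min(1,e_{j-1}^2)+C\Delta_N .
\end{equation}
Since $\TV(\tilde\mu_J,\post)\le\min(2,e_J)$, the first claim follows from \eqref{Delta} and \eqref{rec}. The second follows because the final sampling step adds at most $N^{-1/2}$.

\emph{Step 1: a good element of $\mathcal Q$.}
For $0\le t\le1$, the potential $t\Phi$ satisfies \eqref{self} with the same $K$ and $\delta$, and its normalizing constant is at least $Z$. In particular $f_j\le1/Z$. By \eqref{series}, $\E\|V\|^2\le CL^{-2\omega}\le c_0/L$. So \eqref{gstar}, with $\ell=L$, gives a density $g^*\le4/Z$ whose mixture is within $CN^{-1/2}$ of $f_j$.

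Let $\bar g=N^{-1}\sum_ng^*(y_n)$ and $q'=N^{-1}\sum_ng^*(y_n)\pi_{y_n}$. Independence gives
\[
\E(\bar g-1)^2\le C/N,\qquad \E\|q'-f_j\|_2^2\le CB_2/N .
\]
On $\{\bar g\ge1/2\}$, the density $q^*=q'/\bar g$ has weights at most $8/(ZN)\le L/N$. Thus $q^*\in\mathcal Q$, and
\begin{equation}\label{oracle}
\E\big[\|q^*-f_j\|_2^2;\ \bar g\ge1/2\big]\le CB_2/N .
\end{equation}
Similarly, $\bar\pi=N^{-1}\sum_n\pi_{y_n}$ satisfies $\E\|\bar\pi-1\|_2^2\le B_2/N$. The cap on the weights gives $q_{j-1}\le L\max(1,\bar\pi)$.

\emph{Step 2: re-weighting and resampling.}
Let $\E'$ denote expectation conditional on $q_{j-1}$ and the $y_n$. Put $W=e^{-h_j\Phi}\le1$, and let
\[
z=\int Wq_{j-1}d\mu_0,\qquad \hat z=\frac1N\sum_nW(v_{j-1}^{(n)}),\qquad \tilde f=\frac{Wq_{j-1}}z,\qquad P=\tilde f\mu_0 .
\]
Define the event
\[
\mathcal G=\{\bar g\ge1/2,\ e_{j-1}\le Z/2,\ \hat z\ge Z/4\}.
\]
We have $\int Wf_{j-1}d\mu_0\ge Z$. Hence $e_{j-1}\le Z/2$ implies $z\ge Z/2$ and $\|\tilde f-f_j\|_2\le Ce_{j-1}$. By the inequalities of Markov and Chebyshev,
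\begin{equation}\label{bad}
\PP(\mathcal G^c)\le C\,\E\min(1,e_{j-1}^2)+C/N .
\end{equation}

Let $\tilde P$ be the weighted particle measure, and let $\hat P$ be the empirical measure after resampling. On $\mathcal G$, $\tilde P$ is at most $4/Z$ times the unweighted particle measure. For every $\varphi$ determined by the conditioning variables, we have
\begin{equation}\label{var}
\E'\big[|(\hat P-P)\varphi|^2;\mathcal G\big]\le\frac CN\int\varphi^2q_{j-1}d\mu_0,\qquad
\E'\big[(\hat P+P)|\varphi|;\mathcal G\big]\le C\int|\varphi|\,q_{j-1}d\mu_0 .
\end{equation}
The second bound follows from the domination just noted and from $z\ge Z/2$. For the first, the resampling variance is at most $\tilde P(\varphi^2)/N$, and
\[
(\tilde P-P)\varphi=\frac1{N\hat z}\sum_nW(v_{j-1}^{(n)})\big(\varphi(v_{j-1}^{(n)})-P\varphi\big).
\]
The summands are conditionally independent and centered, with variance at most $zP(\varphi^2)\le\int\varphi^2q_{j-1}d\mu_0$.

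\emph{Step 3: the fit.}
Work on $\mathcal G$, and put $\psi=q_j-q^*$. The optimality condition on the convex set $\mathcal Q$ gives $\langle q_j,\psi\rangle\le\hat P\psi$. Therefore
\[
\|\psi\|_2^2\le(\hat P-P)\psi+\|\tilde f-q^*\|_2\|\psi\|_2 .
\]
We can write $\psi=\sum_nb_n\pi_{y_n}$ with $|b_n|\le L/N$. With $O=\{\bar\pi\le2\}$, split
\[
\psi=1_O\Pi\psi+1_O(I-\Pi)\psi+1_{O^c}\psi .
\]
This gives $(\hat P-P)\psi\le S_1\|\psi\|_2+LS_2+LS_3$, where
\begin{gather*}
S_1^2=\sum_{\nu\in\Lambda}|(\hat P-P)(1_OH_\nu)|^2,\qquad
S_2=\frac1N\sum_n\big|(\hat P-P)\big(1_O(I-\Pi)\pi_{y_n}\big)\big|,\\
S_3=(\hat P+P)(1_{O^c}\bar\pi).
\end{gather*}
Consequently,
\[
\|\psi\|_2^2\le\big(S_1+\|\tilde f-q^*\|_2\big)^2+2L(S_2+S_3).
\]
On $O$ we have $q_{j-1}\le2L$. On $O^c$ we have $\bar\pi q_{j-1}\le L\bar\pi^2\le4L(\bar\pi-1)^2$. So \eqref{var} yields
\[
\E[S_1^2;\mathcal G]\le\frac{CLm}N,\qquad \E[S_2;\mathcal G]\le C\sqrt{\frac{LR_m}N},\qquad \E[S_3;\mathcal G]\le\frac{CLB_2}N .
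\]
Finally, on $\mathcal G$ we have $e_j\le\|\psi\|_2+\|q^*-f_j\|_2$ and $\|\tilde f-q^*\|_2\le C\min(1,e_{j-1})+\|q^*-f_j\|_2$. Together with \eqref{oracle} and \eqref{bad}, these bounds prove \eqref{rec}.\qed

\subsection{Proof of Theorem \ref{smc}(b) (the minimax lower bound)}

Use the set $\mathcal T$ of block $j$ from the case $s>1$ in Subsection~\ref{app:lower}. For $T\in\mathcal T$, define $\Phi$ by \eqref{glue} with $G=G_T$. These potentials have the same $K$, $\delta$ and $Z$ for all $j$ and $T$.

The Kullback--Leibler divergence of $(1+G_T)\mu_0$ from $\mu_0$ is at most $\|G_T\|_2^2\le\bar c^2Q$. Put
\[
N_j=\lfloor1/(32\bar c^2)\rfloor=2^{(2s+o(1))j^2}.
\]
If $T$ is uniform on $\mathcal T$ and $N\le N_j$, then the mutual information between $T$ and the sample is at most $Q/32$. Since $\log|\mathcal T|\ge Q/8-1$, Fano's inequality shows that every guess of $T$ fails with probability at least $1/2$ when $j$ is large.

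By \eqref{sep}, an estimate with error less than $6\varepsilon_j$ identifies $T$. The worst-case risk is therefore at least $3\varepsilon_j$. For the least $j$ with $N_j\ge N$, we have $\varepsilon_j=N^{-(s-1/2)/(2s)-o(1)}$, as claimed.\qed

\subsection{Proof of Proposition \ref{darcy} (Darcy flow)}

The first $m$ eigenfunctions are uniformly bounded trigonometric polynomials of degree $O(m^{1/d})$, and $\lambda_k\asymp k^{-2\beta/d}$. By Bernstein's inequality, the supremum norm on their span is at most twice the maximum over a grid of $O(m)$ points. The usual bound for a maximum of Gaussian variables gives \eqref{type}.

It remains to prove that $\mathcal F$ is holomorphic on a tube, with $|\mathcal F(u+z)|\le C(1+|\mathcal F(u)|)$. In all three cases, $|a(u+z)-a(u)|\le C\|z\|\,a(u)$ pointwise when $\|z\|\le1/3$. Thus $\operatorname{Re}a(u+z)\ge a(u)/2$ for $\|z\|<\delta$, if $\delta$ is small.

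Let $\|v\|_u^2=\int_\Omega a(u)|\nabla v|^2$ on the complex space $H_0^1(\Omega)$, and let $\|\cdot\|_*$ be the dual norm. The Lax--Milgram theorem gives a solution $w(u+z)$ with $\|w(u+z)\|_u\le2\|\mathsf f\|_*$. It is holomorphic because operator inversion is holomorphic. In case (b) we have $a(u)\ge a_0$, so $\mathcal F$ is bounded on the tube.

In case (a), $|\int o_iv|\le C\int\mathsf f|v|$ and $\||v|\|_u\le\|v\|_u$. Hence $\|o_i\|_*\le C\|\mathsf f\|_*$. The maximum principle gives $w(u)\ge0$, and so
\[
|\mathcal F_i(u+z)|\le2C\|\mathsf f\|_*^2=2C\int_\Omega\mathsf f\,w(u)\le2C\sum_lc_l\mathcal F_l(u)\le C'|\mathcal F(u)| .
\]

In case (c), we use the Meyers--Gr\"oger theorem \cite{Gro}. It gives $p>2$ such that $-\nabla\cdot(a\nabla\,\cdot\,):W_0^{1,p}(\Omega)\to W^{-1,p}(\Omega)$ has a uniformly bounded inverse over all measurable $a$ with $a_0\le a\le a_0+a_1$. For small $\delta$, a Neumann series extends this bound to $a(u+z)$. In two dimensions, $L^2\subset W^{-1,p}$ and $W_0^{1,p}\subset C(\overline\Omega)$. The point values of $w$ are therefore bounded and holomorphic on the tube.\qed

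\end{document}
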